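# Fusion Has Unique Factorization, up to One-Person Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fusion of two decision problems multiplies decisions and adds utilities. De Lara has shown that it is the only way to make information more valuable for a decision-maker (DM). We ask whether fusion can be undone: does the value of information determine the problems that have been fused? For a single DM, it does not. We prove that one-person problems are the only obstruction. Consider any number of privately informed DMs with finite action sets, forming one team or two opposed teams; this includes two-person zero-sum games. Up to one-person problems, every such game is a fusion of finitely many prime games, and the primes and their multiplicities are unique. Among finitely many distinct primes, each one is isolated by a binary signal that is worthless in all the others. Consequently, the comparison of games by the value of strategic information is a distributive lattice. We also bound the number of prime factors, sharply for two DMs, and show that prime factors need not exist unless one-person problems are added.

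## 1 Introduction

Two caterers prepare for a festival without knowing how large the crowd will be. One buys the food and the other buys the drinks. Each has heard different rumors, and their purchases have to match. They may serve several stands, whose profits add up, and each may also have some business of their own. An outsider observes only what the caterers would pay for information. Can the outsider tell which separate problems they are solving?

The question comes from [DL25], where De Lara calls *fusion* the operation of solving two problems side by side and adding the utilities. He proves that a DM $M$ values information more than a DM $L$ if and only if $M$ is the fusion of $L$ with a third DM. Valuing information more is therefore a divisibility relation, and it is natural to ask whether there is unique factorization. For one DM with three states of nature, there is none, since a hexagon is both a sum of two triangles and a sum of three segments.

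One might expect matters to be worse with several DMs, whose value of information depends on their beliefs about each other. We show that interaction creates no new ambiguity. Once one-person problems are set aside, factorization exists and is unique. In the example, the outsider may be unable to disentangle the caterers' private businesses. But the outsider can identify each prime joint problem, up to one-person problems, together with the stakes attached to it.

Sect. 2 presents games, fusion and strategic signals. Sect. 3 states the factorization theorem. Sect. 4 applies it to the comparison of values of information, shows that it is sharp, and discusses the literature. Sect. 5 concludes. Background on polyhedra and the main proofs are in the Appendix.

## 2 Games and their fusion

We define games in §2.1, fusion and primes in §2.2, and strategic signals in §2.3.

### 2.1 Games under private information

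We fix a nonempty finite set $K$ of states of nature and a nonempty finite set $I$ of DMs. The latter is split into a maximizing team $I_+$ and a minimizing team $I_-$, one of which may be empty. We put $\varepsilon_i=\pm1$ for $i\in I_\pm$.

A *game* consists of nonempty finite action sets $A_i$ and a utility function $G\colon K\times A\to\mathbb R$, where $A=\prod_iA_i$. An *information structure* consists of nonempty finite type sets $S_i$ and weights $\pi\in\mathbb R_+^{K\times S}$, where $S=\prod_iS_i$. Everything below is positively homogeneous in $\pi$, so we do not normalize its mass.

A pure strategy of a team is a mapping $f_i\colon S_i\to A_i$ for each of its members. A profile $f=(f_i)_{i\in I}$ yields
$$\langle G\circ f,\pi\rangle=\sum_{k,s}\pi(k,s)\,G\big(k,(f_i(s_i))_{i\in I}\big).$$
Each team may draw its pure strategy at random, unseen by the other team, as in [CG18]. The resulting matrix game has a value $V_G(\pi)$. We write $G\equiv H$ when $V_G(\pi)=V_H(\pi)$ for every information structure.

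With one DM, this is the setting of [DL25] with finitely many actions. With $I_-=\emptyset$, it is a team problem [MR72]. With one DM on each side, it is a zero-sum game with incomplete information.

### 2.2 Fusion, solitary games and primes

**Definition 1.** The *fusion* of games $G$ and $H$, with action sets $A_i$ and $B_i$, has action sets $A_i\times B_i$ and utility
$$(G\otimes H)\big(k,(a,b)\big)=G(k,a)+H(k,b).$$

What a mixed strategy guarantees in $G\otimes H$ is the sum of what its two marginals guarantee. Hence $V_{G\otimes H}=V_G+V_H$. We also have $V_{tG}=tV_G$ for $t\ge0$.

A game is *solitary* if it has the form $D(k,a)=\sum_i d_i(k,a_i)$, so that each DM faces a one-person problem. If $p_s\in\mathbb R_+^K$ denotes the weights on $K$ of the type $s$, then
$$V_D(\pi)=\sum_{i}\varepsilon_i\sum_{s\in S_i}\max_{a\in A_i}\varepsilon_i\langle d_i(\cdot,a),p_s\rangle. \tag{1}$$
The differences $V_D-V_{D'}$, with $D$ and $D'$ solitary, form a vector space. We denote by $[G]$ the class of $V_G$ modulo this space. Thus $[G\otimes H]=[G]+[H]$, and
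$$[G]=[H]\iff G\otimes D\equiv H\otimes D'\ \text{ for some solitary games } D,D'.$$

**Definition 2.** A game $P$ is *prime* if $[P]\ne0$ and if $[P]=[G]+[H]$ implies that $[G]=t[P]$ for some $t\ge0$. Two primes are *distinct* if their classes are not proportional.

### 2.3 Strategic signals

**Definition 3.** A *strategic signal* for DM $i$ is a pair $x=(\bar\pi,\pi)$ of information structures, where $\pi$ is obtained from $\bar\pi$ by merging two types of $i$ that hold the same belief on $K$. Its value in the game $G$ is
$$\mathrm{VoI}_G(x)=\varepsilon_i\big(V_G(\bar\pi)-V_G(\pi)\big).$$

Such a signal is binary. It informs DM $i$ about the others, but leaves the belief on the state unchanged. Its value is nonnegative because it can be ignored. By (1), it is worthless in solitary games. Hence $\mathrm{VoI}_G(x)$ is a linear function of $[G]$.

## 3 Unique factorization

We recall the one-person obstruction in §3.1 and state the main result in §3.2.

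### 3.1 One decision-maker

Let $K=\{1,2,3\}$. A DM who earns one unit for naming the true state has value function $\max(p_1,p_2,p_3)$. One who earns it for naming a false state has value function $\max(p_1+p_2,p_1+p_3,p_2+p_3)$. By ordering the $p_k$, we see that the sum of these two functions is
$$\max(p_1,p_2)+\max(p_1,p_3)+\max(p_2,p_3). \tag{2}$$
So a fusion of two three-action problems is equivalent to a fusion of three two-action problems.

None of the five can be decomposed further, by the classical *triangle argument* [She63]. If one of these value functions is a sum of two convex functions, each summand is affine wherever a given action is optimal. Between two adjacent regions, the jump in its slope is a multiple of that of the sum. With three actions, the three jumps add up to zero, which forces the three multiples to be equal. Each summand is thus a multiple of the sum, up to an affine function.

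### 3.2 Several decision-makers

For a game $G$ with action sets $A_i$, we put
$$b(G)=\min_i|A_i|-1\ \text{ if }|I|=2,\qquad b(G)=\tfrac12\sum_i(|A_i|-1)\ \text{ otherwise.}$$

**Theorem 4.**

1. *(Existence.) For every game $G$, there are pairwise distinct primes $P_1,\dots,P_r$ with $0\le r\le b(G)$, positive numbers $m_1,\dots,m_r$ and solitary games $D,D'$ such that*
$$G\otimes D\equiv m_1P_1\otimes\cdots\otimes m_rP_r\otimes D'. \tag{3}$$
2. *(Isolation.) For any pairwise distinct primes $P_1,\dots,P_r$, there are strategic signals $x_1,\dots,x_r$ such that $\mathrm{VoI}_{P_j}(x_l)>0$ if and only if $j=l$.*
3. *(Uniqueness.) For every game $G$ and prime $P$, the minimum*
$$m_P(G)=\min\left\{\frac{\mathrm{VoI}_G(x)}{\mathrm{VoI}_P(x)}\ :\ x\text{ a strategic signal},\ \mathrm{VoI}_P(x)>0\right\} \tag{4}$$
*is attained. In any factorization (3), it equals $m_j$ if $P=P_j$, and it equals $0$ if $P$ is distinct from all the $P_j$. Hence the classes $m_j[P_j]$ are unique up to order.*

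We call $m_P(G)$ the *multiplicity* of $P$ in $G$. Item 2 has no analogue for the five problems in §3.1, since a signal that is valuable in one of them is valuable in at least one other.

The proof is in Appendix B. Its mechanism is as follows. When a DM hesitates between two actions in a fusion, each factor bears a definite share of the stakes. If the gain from this switch depends on a switch by another DM, then the two switches are shared in the same proportions, because mixed differences commute. Switches with different proportions therefore do not interact. The main work is to turn each group of switches into a game of its own. This cannot be read off the utility table, whose action sets need not be Cartesian products, as the examples in §4.2 show.

## 4 Factorization and more valuable information

In §4.1, we compare games. In §4.2, we show that Theorem 4 is sharp in two respects. In §4.3, we discuss earlier work.

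### 4.1 The lattice of games

**Theorem 5.** *For two games $M$ and $L$, the following statements are equivalent.*

1. *$\mathrm{VoI}_M(x)\ge\mathrm{VoI}_L(x)$ for every strategic signal $x$.*
2. *$m_P(M)\ge m_P(L)$ for every prime $P$.*
3. *$M\otimes D\equiv L\otimes T$ for some game $T$ and some solitary game $D$.*

*This relation makes the set of classes a distributive lattice, in which*
$$[L]+[M]=([L]\vee[M])+([L]\wedge[M]).$$

*Proof.* Item 1 implies Item 2 by (4). Under Item 2, we fuse the primes of $M$ with coefficients $m_P(M)-m_P(L)$. This gives a game $T_0$ with $[M]=[L]+[T_0]$, hence Item 3. Item 3 gives $\mathrm{VoI}_M=\mathrm{VoI}_L+\mathrm{VoI}_T$, hence Item 1. By Item 2, joins and meets are obtained by taking maxima and minima of multiplicities. ∎

In particular, $[L]=[M]$ exactly when $L$ and $M$ give the same value to every strategic signal. Moreover, any two games have a greatest common factor, up to solitary games.

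### 4.2 Sharpness

With two DMs, Theorem 4 shows that a game in which one DM has two actions is prime as soon as its class is nonzero. A fusion of $r$ such games has at least $2^r$ actions for each DM, but far fewer may be needed.

**Proposition 6.** *With two DMs (allied or opposed) and two states, for every $r\ge1$ there is a game with $r+1$ actions for each DM and $r$ distinct prime factors.*

*Proof.* Let $K=\{0,1\}$, $c_l=l/(r+1)$ and $0<\eta<1/(2r+2)$. For $l=1,\dots,r$ and $a,b\in\{0,1\}$, put
$$P_l(k,a,b)=(\varepsilon_1a+\varepsilon_2b)(k-c_l)+\eta ab.$$
Consider a type who gives probability $p$ to the state $1$. In $P_l$, action $1$ is dominant if $p>c_l+\eta$, and action $0$ is dominant if $p<c_l-\eta$. The intervals $[c_l-\eta,c_l+\eta]$ are disjoint. Hence $P_1\otimes\dots\otimes P_r$ is equivalent to its restriction to the $r+1$ actions $(1,\dots,1,0,\dots,0)$.

Now take a structure in which DM 2 has two types, each sure of one state. Add a type of DM 1 with small mass and belief $p=c_l-\varepsilon_1\eta/2$, for whom the type of DM 2 is uniform and independent of the state. The two types of DM 2 keep their dominant actions. Revealing the type of DM 2 to the new type is a strategic signal. It is valuable in $P_l$, where action $1$ gains $\varepsilon_1\eta(b-\frac12)$. It is worthless in the other games, where the new type has a dominant action. So the $P_l$ are pairwise distinct primes. ∎

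The next result shows that the game $D$ cannot be dropped from (3).

**Proposition 7.** *There is a team problem, with two DMs and two states, that is not equivalent to any fusion of primes and solitary games.*

*Proof.* Let $K=\{-1,1\}$. DM 1 chooses $a\in\{g_-,g_+,u_-,u_+\}$, DM 2 chooses $b\in\{-1,0,1\}$, and both maximize
$$G(k,a,b)=8bk-4|b|+\begin{cases}\pm k&\text{if }a=g_\pm,\\ 3\cdot\mathbf 1[b=\pm1]-2&\text{if }a=u_\pm.\end{cases}$$
Let $G_\pm$ be the restriction of $G$ to $a\in\{g_-,g_+,u_\pm\}$ and $b\in\{0,\pm1\}$. For weights $\rho$ on the pairs $(k,b)$, put
$$z=\sum\rho(k,b)\,k,\qquad y_\pm=\sum\rho(k,b)\big(3\cdot\mathbf 1[b=\pm1]-2\big),$$
and let $h=\max(|z|,y_-,y_+)$ and $h_\pm=\max(|z|,y_\pm)$. Since $y_-+y_+\le0$, we have $h+|z|=h_-+h_+$. In $G_-\otimes G_+$, the action $(-1,1)$ of DM 2 is dominated by $(0,0)$. These two facts give
$$G\otimes D\equiv G_-\otimes G_+,$$
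where $D$ is the solitary game in which DM 1 chooses $g_\pm$ and earns $\pm k$.

Take a structure $\pi^0$ in which DM 2 has three types, who give the state $1$ probabilities close to $0$, $\frac12$ and $1$. Their strictly dominant actions in $G$ are $-1$, $0$ and $1$. Add a type of DM 1 with small weights $\rho$ on the states and these three types. As functions of $\rho$, the values of $G$ and $G_\pm$ are $h$ and $h_\pm$, up to affine terms.

Let $Y$ be the set of those $\rho$ with $z=0$ and a fixed small mass. On $Y$, we have $h=h_-+h_+$, and $h_-,h_+$ are linearly independent modulo affine functions. By (1), the values of any finitely many given solitary games are affine on $Y$, provided that $\pi^0$ is generic and the mass is small enough. Therefore $[G_-]$ and $[G_+]$ are linearly independent, and $G_-,G_+$ are distinct primes.

Suppose that $G\equiv L\otimes T$. By Theorem 4, $[L]=c_-[G_-]+c_+[G_+]$ for some $c_\pm\ge0$. The values of the team problems $L$ and $T$ are convex in $\rho$, and they add up to $h$ plus an affine term. The triangle argument applies to $\{g_-,g_+,u_-\}$ and to $\{g_-,g_+,u_+\}$, which share an edge. So the value of $L$ is $th$ plus an affine term, for some $t$. Restricting to $Y$ gives $c_-=c_+=t$, so $L$ is not prime. As $[G]\ne0$, the result follows. ∎

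### 4.3 Relation with the literature

**One decision-maker.** More valuable information is characterized by a convex difference of value functions in [JO84, Whi24], and by fusion in [DL25, DL26]. These papers treat one DM and do not study uniqueness. Their results concern the solitary part, which we set aside, and ours describe what remains. Unlike [DL25], we assume finite action sets.

**Several decision-makers.** The papers [Pes08, LRS10, GPR22] compare information structures uniformly over zero-sum or common-interest games. It is shown in [GPR22] that a signal may be useless in one-person problems and yet valuable in a game. The paper [DLR10] characterizes value-of-information functions of zero-sum games by monotonicity and concavity. We know of no earlier unique factorization theorem for such functions, even with two DMs.

**Borrowed ideas.** Proposition 11 adapts Myerson's dual reduction [Mye97] to teams. For a single team, it corresponds to the core of a finite-valued constraint language, and our committed types correspond to adding constants [HKP14, TZ16]. Its proof uses a classical property of idempotent measures [HM11], which we reprove. The description of Minkowski summands by edge multipliers is classical [She63]. Grouping edges into factors is familiar from Cartesian products of graphs [Sab60]. Finally, Theorem 4 resembles de Rham's decomposition theorem [dR52], with solitary games in the role of the flat factor.

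## 5 Conclusion

Fusion makes information more valuable, and we have asked whether the value of information reveals what has been fused. For teams and for zero-sum games between teams, it does so up to one-person problems. Each game has finitely many prime factors, and their multiplicities are given by (4).

Our proof uses finite action sets and arbitrary correlation between types. We leave open what happens with infinite action sets, or when types must be independent conditionally on the state.

## A Background on polyhedral subdivisions

Let $\Omega$ be a convex polyhedron with nonempty interior in a finite-dimensional affine space. Let $(\varphi_a)$ be a finite family of affine functions, each of which is the unique maximum at some point of $\Omega$. The *cell* $C_a$ is the subset of $\Omega$ where $\varphi_a$ is maximal. Cells are full-dimensional polyhedra that meet along common faces. We call $(a,a')$ an *edge* if $C_a\cap C_{a'}$ has codimension one, and we then call this set its *wall*.

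A generic segment between the interiors of two cells meets no face of codimension two or more. It crosses walls one at a time, and $\varphi_{a'}-\varphi_a$ strictly increases along the segment if it passes from $C_a$ to $C_{a'}$. In particular, the edges form a connected graph. The following two lemmas are standard.

**Lemma 8.** *For a second family $(\psi_a)$ of affine functions, the following statements are equivalent.*

1. *At each point of $\Omega$, every index maximizing $\varphi_a$ also maximizes $\psi_a$.*
2. *For each edge $(a,a')$, there is $t\ge0$ such that $\psi_{a'}-\psi_a=t(\varphi_{a'}-\varphi_a)$.*

*Proof.* Under Item 1, $\psi_{a'}-\psi_a$ vanishes on the wall and is nonnegative on $C_{a'}$, which gives Item 2. Conversely, follow a generic segment from a cell $C_b$ to a point $\rho\in C_a$. The increment of $\varphi$ across each wall is nonnegative at $\rho$, so $\psi_a(\rho)\ge\psi_b(\rho)$. Such points $\rho$ are dense in $C_a$. ∎

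**Lemma 9.** *Let $(w_a)$ be linear forms such that, for each edge, $w_{a'}-w_a$ is a multiple of the linear part of $\varphi_{a'}-\varphi_a$. Then some continuous function on $\Omega$ is affine on each $C_a$ with linear part $w_a$.*

*Proof.* The field equal to $w_a$ on $C_a$ has jumps normal to the walls, so its distributional derivative is symmetric. By Poincaré's lemma on the convex interior of $\Omega$, it is the gradient of a Lipschitz function. ∎

## B Technical Propositions and proofs

Theorem 4 will follow from a simultaneous factorization of finitely many games.

**Proposition 10.** *Let $G_1,\dots,G_q$ be games. There are a finite set $\Theta\subset\{\theta\in\mathbb R_+^q:\sum_j\theta_j=1\}$, games $(N_\theta)_{\theta\in\Theta}$ and strategic signals $(x_\theta)_{\theta\in\Theta}$ such that:*

1. *$[G_j]=\sum_\theta\theta_j[N_\theta]$ for every $j$;*
2. *$\mathrm{VoI}_{N_{\theta'}}(x_\theta)>0$ if and only if $\theta'=\theta$;*
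3. *for every $j$, at most $b(G_j)$ elements of $\Theta$ satisfy $\theta_j>0$.*

We fix $G_1,\dots,G_q$ and prove this in §B.1–§B.5. Theorem 4 is deduced in §B.6.

For a game $H$ and an action $a\in A_i$, we write $H(a)$ for the function $H(\cdot,a,\cdot)$ on $K\times A_{-i}$. We view it as a linear form on $\Omega_i=\mathbb R_+^{K\times A_{-i}}$. A *best reply* to $\rho\in\Omega_i$ is an action maximizing $\varepsilon_i\langle H(a),\rho\rangle$.

### B.1 Reduction to common action sets

A *deviation* of team $\varepsilon$ is a family $h=(h_i\colon A_i\to A_i)_{i\in I_\varepsilon}$. We write $H\circ h$ for the game in which the actions of that team are first transformed by $h$. A deviation is a *symmetry* of $H$ if it is bijective and $H\circ h=H$. A type belonging to $A_i$ *obeys* if it plays itself.

**Proposition 11.** *There are games $H_1,\dots,H_q$ on common action sets $A_i$, with sum $U=\sum_jH_j$, and strictly positive weights $\pi^*$ on $K\times A$, such that:*

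1. *$H_j\equiv G_j$ and, in every information structure, every optimal strategy of either team in $U$ is optimal in each $H_j$;*
2. *$\varepsilon\langle U-U\circ h,\pi^*\rangle>0$ for every deviation $h$ of a team $\varepsilon$ that is not a symmetry of $U$.*

*Proof.* The $q$ terms of $G_1\otimes\dots\otimes G_q$ satisfy Item 1. Among all families satisfying Item 1, choose one with $\sum_i|A_i|$ minimal and, subject to this, with the largest total number of symmetries of $U$. Suppose that no $\pi^*$ satisfies Item 2. As the inequalities are strict, no nonnegative weights satisfy them either.

*Averaging.* By Ville's theorem of the alternative, there are nonnegative weights $\alpha(h)$ and $\beta(g)$, not all zero, on the deviations of teams $+$ and $-$ that are not symmetries, such that
$$\sum_h\alpha(h)(U-U\circ h)+\sum_g\beta(g)(U\circ g-U)\le0 .$$
Scale them down, and complete $\alpha$ and $\beta$ into probabilities by giving positive weight to every symmetry. With the notation $\alpha H=\sum_h\alpha(h)H\circ h$, we get $\alpha U\ge\beta U$.

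Let $\bar\alpha$ and $\bar\beta$ be the Cesàro limits of the convolution powers of $\alpha$ and $\beta$. They exist because these powers are the laws of finite Markov chains. We have $\alpha\bar\alpha=\bar\alpha\alpha=\bar\alpha\bar\alpha=\bar\alpha$, and likewise for $\beta$. The operators of the two teams commute and preserve order. Applying $\bar\alpha$ to $\alpha U\ge\beta U$ gives $\bar\alpha U\ge\beta\bar\alpha U$, and applying $\bar\beta$ gives $\alpha\bar\beta U\ge\bar\beta U$. By iterating and averaging, we obtain
$$\bar\alpha U\ \ge\ \bar U\ \ge\ \bar\beta U,\qquad\text{where }\bar U=\bar\alpha\bar\beta U. \tag{5}$$

The games $\bar H_j=\bar\alpha\bar\beta H_j$ again satisfy Item 1. Indeed, let $\mu,\nu$ be optimal in $\bar U$. Let $\mu',\nu'$ be these strategies followed by independent deviations drawn from $\bar\alpha,\bar\beta$. By (5), $\mu'$ and $\nu'$ both guarantee the value of $\bar U$ in the game $U$. So they are optimal in $U$, hence in $H_j$. Playing $\bar H_j$ amounts to playing $H_j$ after these random deviations. Thus $\mu$ and $\nu$ both guarantee the value of $H_j$ in $\bar H_j$, as required.

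*Bijective case.* Suppose that the supports of $\alpha$ and $\beta$ contain only bijections. Then $\bar\alpha$ and $\bar\beta$ are uniform on the groups generated by these supports, and $\bar U$ is invariant under both groups. So $\bar U$ has more symmetries than $U$, a contradiction.

*Non-bijective case.* Suppose, say, that some $h$ in the support of $\alpha$ is not bijective. Let $\mathcal S$ be the monoid generated by this support, and let $u,v$ be independent with law $\bar\alpha$. We claim that $u\circ h\circ v$ has law $\bar\alpha$.

For a function $\phi$ on $\mathcal S$, put $\psi(x)=\mathbb E\,\phi(u\circ x\circ v)$. Then
$$\psi(x)=\sum_w\alpha(w)\psi(x\circ w)=\sum_w\alpha(w)\psi(w\circ x).$$
If $x$ maximizes $\psi$ on $\mathcal S$, then so does $x\circ w$ for every $w\in\mathcal S$. If $y$ minimizes $\psi$, then so does $w\circ y$. Hence $x\circ y$ does both, and $\psi$ is constant. The equality $\psi(h)=\psi(\mathrm{id})$ proves the claim.

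Consequently, following a strategy of team $+$ by $h\circ v$ changes no expected utility in any $\bar H_j$, whatever team $-$ does. We may then restrict $A_i$ to $h_i(A_i)$, for $i\in I_+$, while keeping Item 1. This contradicts minimality. ∎

We keep these $H_j$, $U$ and $\pi^*$ from now on.

A *committed problem* for team $\varepsilon$ is an information structure with type sets $A_i\sqcup F_i$, where $F_i=\emptyset$ for $i\notin I_\varepsilon$. The types in $A_i$ are committed to obey. A *plan* assigns actions to the *free* types, those in the sets $F_i$. It is optimal if it maximizes $\varepsilon$ times the expected utility.

For two games on the same action sets, we say that $N$ *follows* $N'$ if, in every committed problem, every plan optimal for $N'$ is optimal for $N$. A team that faces a fixed mixed strategy of its opponent faces a committed problem. Therefore
$$\text{if $N$ follows $N'$, every equilibrium of $N'$ is an equilibrium of $N$.} \tag{6}$$

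**Proposition 12.**

1. *Every $a\in A_i$ is the unique best reply in $U$ to some $\rho\in\Omega_i$.*
2. *Let $f$ be a plan optimal for $U$ in a committed problem $\pi$. For small $\delta>0$, obedience together with $f$ is an equilibrium of $U$ in the information structure $\pi^*+\delta\pi$, where nobody is committed.*
3. *Each $H_j$ follows $U$.*
4. *The number of different forms $H_j(a)$, for $a\in A_i$, is at most the number of actions of DM $i$ in $G_j$.*

*Proof.* For Item 1, apply Proposition 11(2) to the deviation that only replaces $a$ by another action, and take $\rho=\pi^*(\cdot,a,\cdot)$.

For Item 2, any pure strategy of a team restricts to a deviation $h$ on the types in the sets $A_i$. If $h$ is not a symmetry, the loss on $\pi^*$ outweighs any gain on $\delta\pi$. If $h$ is a symmetry, composing the whole strategy with $h^{-1}$ restores obedience and leaves the utility unchanged. There is then no gain, since $f$ is optimal.

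By Proposition 11(1), this equilibrium is also an equilibrium of $H_j$. So $f$ is optimal for $H_j$, which is Item 3.

For Item 4, suppose that $i\in I_+$, the other case being symmetric. Let $\mu$ be optimal for team $+$ in $G_j$ at $\pi^*$. Let $\pi'$ be the structure obtained from $\pi^*$ by replacing the types of team $+$ with the actions that $\mu$ prescribes. In $G_j$ at $\pi'$, playing one's type guarantees $V_{G_j}(\pi^*)$. Since $H_j\equiv G_j$, we get
$$V_{H_j}(\pi')\ge V_{H_j}(\pi^*)=\langle H_j,\pi^*\rangle.$$
Let $g$ be a pure best reply of team $+$ to obedience, in $H_j$ at $\pi'$. Then some $f$ in the support of $\mu$ satisfies $\langle H_j\circ g\circ f-H_j,\pi^*\rangle\ge0$.

By Proposition 11, obedience is an equilibrium of $H_j$ throughout a neighborhood of $\pi^*$. So the linear form $H_j\circ g\circ f-H_j$ is nonpositive on that neighborhood, and it must be zero. Thus $H_j(a)$ depends on $a$ only through $f_i(a)$, which is an action of $G_j$. ∎

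### B.2 Labels of edges

By Proposition 12(1), Appendix A applies to the forms $\varepsilon_iU(a)$ on $\Omega_i$. This gives cells $C_a$ and a connected graph on $A_i$. For an edge $e=(a,a')$, put $\Delta_eH=H(a')-H(a)$. By Proposition 12(3) and Lemma 8,
$$\Delta_eH_j=\tau_j(e)\,\Delta_eU,\qquad\tau_j(e)\ge0,\qquad\sum_j\tau_j(e)=1. \tag{7}$$
We call $\tau(e)\in\mathbb R^q$ the *label* of $e$. If $e$ and $e'$ are edges of different DMs, then $\Delta_e\Delta_{e'}H_j$ equals both $\tau_j(e)\Delta_e\Delta_{e'}U$ and $\tau_j(e')\Delta_e\Delta_{e'}U$. Hence
$$\tau(e)\ne\tau(e')\implies\Delta_e\Delta_{e'}U=0. \tag{8}$$

An edge $e$ is *active* if $\Delta_eU$ is not a function of $k$ alone. Equivalently, $\Delta_e\Delta_{e'}U\ne0$ for some edge $e'$ of another DM. We define $\Theta$ as the set of labels of active edges. By (8), each $\theta\in\Theta$ labels active edges of at least two DMs.

Let $\mathrm{pr}\colon\mathbb R^{K\times A_{-i}}\to\mathbb R^K$ be the marginal mapping, and let $Z_i$ be its kernel. We identify functions of $k$ alone with linear forms vanishing on $Z_i$.

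The space $Z_i$ is spanned by differences of unit masses at points $(k,b)$ and $(k,b')$, where $b$ and $b'$ differ along one edge of another DM. Group these vectors by the label of that edge. By (8), every $v\in Z_i$ is then a sum of vectors $v_\theta\in Z_i$, indexed by the labels of all edges, such that
$$\langle\Delta_eU,v_\theta\rangle=\mathbf 1[\tau(e)=\theta]\,\langle\Delta_eU,v\rangle\qquad\text{for every edge $e$ of DM $i$.} \tag{9}$$

Fix a profile $a^0\in A$. For an edge $e$ of DM $i$, let $\Delta_e^0U$ be the function $k\mapsto\Delta_eU(k,a^0_{-i})$.

**Lemma 13.** *For each $\theta\in\Theta$, there is a function $W_\theta$ on $K\times A$ that vanishes when at most one DM departs from $a^0$, and such that, for every edge $e$,*
$$\Delta_eW_\theta=\mathbf 1[\tau(e)=\theta]\,(\Delta_eU-\Delta_e^0U). \tag{10}$$
*Moreover, each game $H_j-\sum_\theta\theta_jW_\theta$ is solitary.*

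*Proof.* Formula (10) prescribes increments on the Cartesian product of the DMs' graphs. By (8), they add up to zero around each square formed by edges of two different DMs. So their sum along a closed walk of DM $i$ does not depend on the others' actions. This sum is zero, because all its terms vanish at $a^0_{-i}$. Squares and such walks generate all closed walks. Hence the increments integrate to a function $W_\theta$ with $W_\theta(\cdot,a^0)=0$, and it vanishes as claimed.

By (7) and (10), the increment of $H_j-\sum_\theta\theta_jW_\theta$ along any edge $e$ is $\tau_j(e)\Delta^0_eU$. It depends on $k$ alone, so this game is solitary. ∎

### B.3 Refining the actions

The function $W_\theta$ is the interactive part of the future factor $N_\theta$. We now build its one-person part, which requires each DM to report roughly a belief on $K$.

Choose a finite set $\mathcal L$ of pairwise non-proportional nonzero linear forms on $\mathbb R^K$ with the following property. Whenever $\Phi$ is a face of a cell of some DM and $\mathrm{pr}\,\Phi$ has empty interior, some $\ell\in\mathcal L$ vanishes on $\mathrm{pr}\,\Phi$. A *chamber* is a connected component of the set of strictly positive $p\in\mathbb R^K$ at which no $\ell\in\mathcal L$ vanishes.

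If a chamber $\sigma$ meets the projection of a face $\Phi$, then
$$\sigma\subset\operatorname{int}(\mathrm{pr}\,\Phi)=\mathrm{pr}(\operatorname{ri}\Phi). \tag{11}$$
Indeed, $\mathrm{pr}\,\Phi$ then has nonempty interior. Its boundary is a union of projections of faces, each with empty interior, so the connected set $\sigma$ avoids this boundary.

Let $A_i(\sigma)$ and $E_i(\sigma)$ be the sets of actions and edges of DM $i$ whose cells and walls have a projection meeting $\sigma$. For $p\in\sigma$, consider the fiber
$$\Omega_i(p)=\{\rho\in\Omega_i:\mathrm{pr}\,\rho=p\},$$
whose direction space is $Z_i$. By (11), a face that meets this fiber does so transversally and in its relative interior, so its codimension is preserved. Thus the induced subdivision of $\Omega_i(p)$ has cells indexed by $A_i(\sigma)$ and edges $E_i(\sigma)$, for every $p\in\sigma$. An edge belongs to some $E_i(\sigma)$ if and only if it is active.

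Define refined actions and refined cells by
$$\hat A_i=\{(a,\sigma):a\in A_i(\sigma)\},\qquad\hat C_{a,\sigma}=C_a\cap\mathrm{pr}^{-1}(\bar\sigma).$$
The refined cells are full-dimensional and have disjoint interiors, and $C_a$ is the union of the $\hat C_{a,\sigma}$.

Put $d_\sigma=\sum_{\ell\in\mathcal L}\operatorname{sign}(\ell|_\sigma)\,\ell$. For $p\in\mathbb R^K_+$, the chamber $\sigma$ maximizes $d_\sigma(p)$ if and only if $p\in\bar\sigma$. On the refined actions, define
$$D\big(k,(a_i,\sigma_i)_{i\in I}\big)=\sum_i\varepsilon_id_{\sigma_i}(k),\qquad\hat U=U+D.$$
Here and below, functions on $K\times A$ are lifted to $K\times\hat A$ by ignoring the chambers. This only duplicates actions, so it changes no value.

We say that two different refined actions $(a,\sigma)$ and $(a',\sigma')$ *meet along* $\ell\in\mathcal L$ if the intersection of their refined cells spans the hyperplane $\{\ell\circ\mathrm{pr}=0\}$. In that case, $\ell$ is the only element of $\mathcal L$ that separates $\sigma$ from $\sigma'$. Hence $d_{\sigma'}-d_\sigma=\pm2\ell$.

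A game $N$ on the refined actions is *regular with weights* $(c_\theta)\in\mathbb R_+^\Theta$ if, for every DM $i$:

- **(R1)** $N(a',\sigma)-N(a,\sigma)=c_{\tau(e)}\Delta_eU$ whenever $e=(a,a')\in E_i(\sigma)$;
- **(R2)** $N(a',\sigma')-N(a,\sigma)$ is a real multiple of $\ell$ whenever these actions meet along $\ell$.

For instance, $H_j$ is regular with weights $c_\theta=\theta_j$. Property (R1) is (7). Property (R2) holds because $a$ and $a'$ are both best replies in $H_j$ on the intersection of their cells.

**Proposition 14.** *For each $\theta\in\Theta$, there is a game $N^0_\theta$, equal to $W_\theta$ plus a solitary game on the refined actions, that is regular with weight $1$ at $\theta$ and weight $0$ elsewhere.*

*Proof.* Fix a DM $i$ and a chamber $\sigma$. For $p\in\mathbb R^K_+$, let $p^0\in\Omega_i(p)$ be the point concentrated on the actions $a^0_{-i}$.

Let $p\in\sigma$. By (10), Lemma 9 applies on $\Omega_i(p)$ to the restrictions of the forms $W_\theta(a)$ to $Z_i$. It gives a continuous function, normalized to vanish at $p^0$, that equals $\langle W_\theta(a),\rho\rangle+\gamma_a(p)$ on $C_a\cap\Omega_i(p)$. Continuity across the wall of $e=(a,a')\in E_i(\sigma)$ reads
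$$\gamma_{a'}(p)-\gamma_a(p)=\mathbf 1[\tau(e)=\theta]\,\langle\Delta^0_eU,p\rangle. \tag{12}$$
The points of $C_a$ of the form $p^0$ make up a face of $C_a$. By (11), one action $a$ therefore satisfies $p^0\in C_a$ for all $p\in\sigma$. For this action, $\gamma_a=0$. By (12) and connectedness, every $\gamma_a$ is the restriction to $\sigma$ of a linear form $\gamma^i_{a,\sigma}\in\mathbb R^K$. We put
$$N^0_\theta\big(k,(a_i,\sigma_i)_{i\in I}\big)=W_\theta(k,a)+\sum_i\gamma^i_{a_i,\sigma_i}(k).$$
Property (R1) follows from (10) and (12).

For (R2), let $h_\sigma$ be the function equal to $W_\theta(a)+\gamma^i_{a,\sigma}$ on each $\hat C_{a,\sigma}$. It is well defined, continuous and piecewise linear on the convex set $\Omega_i\cap\mathrm{pr}^{-1}(\sigma)$. So it is Lipschitz there, and the same formulas define its continuous extension to the closure. It vanishes at $p^0$ for all $p\in\bar\sigma$.

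Suppose that $(a,\sigma)$ and $(a',\sigma')$ meet along $\ell$. The convex set $B=\Omega_i\cap\mathrm{pr}^{-1}(\bar\sigma\cap\bar\sigma')$ has codimension one. It is covered by those sets $\hat C_{b,\sigma}\cap\hat C_{b',\sigma'}$ that have codimension one. For each of them, either $b=b'$, or $e=(b,b')$ is an edge with $\Delta_eU$ a multiple of $\ell$. In both cases, $W_\theta(b)=W_\theta(b')$ by (10).

Hence the continuous function $h_{\sigma'}-h_\sigma$ has zero derivative along $Z_i$ on every piece of $B$. It is thus constant on each fiber of $B$, and it vanishes at $p^0$. So it vanishes on $B$, which gives (R2). ∎

### B.4 From best replies to optimal plans

Regularity concerns one DM at a time, whereas a team may change the actions of many types at once. The next result covers such joint changes.

**Proposition 15.** *The games $H_j$ and $D$ follow $\hat U$. If $N$ is regular, then $N+\lambda D$ follows $\hat U$ for all large $\lambda$.*

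*Proof.* Fix a team $\varepsilon$ and its sets of free types. Let $\Pi$ be the orthant of all committed problems, on the refined actions, with these types. A plan $\hat f$ assigns a pair $(f(s),\sigma_s)$ to each free type $s$. If $s$ is a type of DM $i$, let $\rho_s\in\Omega_i$ be its weights on the state and the others' unrefined actions under this plan. The marginal $p_s=\mathrm{pr}\,\rho_s$ does not depend on the plan.

If $f$ is optimal for $U$, then $\rho_s\in C_{f(s)}$ for each $s$. We can then choose $\sigma_s$ with $\rho_s\in\hat C_{f(s),\sigma_s}$, so $U$ and $D$ can be optimized simultaneously. Therefore a plan is optimal for $\hat U$ if and only if it is optimal for both $U$ and $D$. In that case, $\rho_s\in\hat C_{\hat f(s)}$ for each $s$. Together with Proposition 12(3), this proves the first assertion.

Every plan $\hat f$ is the unique optimum at some point of $\Pi$. To see this, let each free type meet only committed types, with $\rho_s$ interior to $\hat C_{\hat f(s)}$. So Appendix A applies to the forms $\varepsilon\,\hat U\circ\hat f$ on $\Pi$.

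Let $\hat f$ and $\hat f'$ be two plans whose cells share a wall $\Phi$. For any game $X$, write $\partial X=X\circ\hat f'-X\circ\hat f$. By Lemma 8, we must show that $\partial(N+\lambda D)$ is a nonnegative multiple of $\partial\hat U$. We use the following observation:

$(*)$ The coefficients of $\partial X$ at the type profiles whose only free type is $s$ are the values of the function $X(\hat f'(s))-X(\hat f(s))$.

*Case 1: $\ell(p_s)=0$ throughout $\Phi$, for some free type $s$ and some $\ell\in\mathcal L$.* Then $\partial\hat U$ is a multiple of $\pi\mapsto\ell(p_s)$. By $(*)$, the two plans agree on all other types. So $\rho_s$ is the same under both plans. The linear mapping $\pi\mapsto\rho_s$ is onto and sends $\Phi$ into $\hat C_{\hat f(s)}\cap\hat C_{\hat f'(s)}$. It follows that $\hat f(s)$ and $\hat f'(s)$ meet along $\ell$.

By (R2), $\partial N=c\,\partial D$, where $c$ depends only on these two refined actions. By Lemma 8, $\partial D$ is a nonnegative multiple of $\partial\hat U$. It suffices to take $\lambda$ larger than the finitely many possible values of $|c|$, which do not depend on the type sets.

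*Case 2: otherwise.* At some point of $\Phi$, every $p_s$ lies in a chamber. Hence both plans use the same chambers $\sigma_s$, and $\partial D=0$. By Lemma 8, there is $\theta\in\mathbb R_+^q$ such that $\partial H_j=\theta_j\,\partial U$ for all $j$.

Let $s$ be a free type, of DM $i$ say, whose actions $a=f(s)$ and $a'=f'(s)$ differ. By $(*)$,
$$H_j(a')-H_j(a)=\theta_j\big(U(a')-U(a)\big). \tag{13}$$
In a fiber over $\sigma_s$, take a generic segment from the cell of $a$ to the cell of $a'$, with direction $v\in Z_i$. It crosses the walls of edges $e_1,\dots,e_n\in E_i(\sigma_s)$, and $\varepsilon\langle\Delta_{e_l}U,v\rangle>0$ for each $l$. By (7) and (13),
$$\sum_l\big(\tau_j(e_l)-\theta_j\big)\Delta_{e_l}U=0 .$$
Let $\eta$ be the label of one of these edges. Pairing with the vector $v_\eta$ from (9) gives
$$(\eta_j-\theta_j)\sum_{l:\ \tau(e_l)=\eta}\langle\Delta_{e_l}U,v\rangle=0\qquad\text{for all }j.$$
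The sum is nonzero, so $\eta=\theta$. Thus all these edges have the label $\theta$, and $\theta\in\Theta$. By (R1),
$$N(a',\sigma_s)-N(a,\sigma_s)=c_\theta\big(U(a')-U(a)\big).$$
The constant $c_\theta$ is the same for all types $s$. Changing the DMs' actions one at a time, we get $\partial N=c_\theta\,\partial U=c_\theta\,\partial\hat U$, as required. ∎

### B.5 Proof of Proposition 10

The game $R_j=H_j-\sum_\theta\theta_jN^0_\theta$ is regular with zero weights. It is solitary by Lemma 13 and Proposition 14. By Proposition 15, we can fix $\lambda>0$ such that all the games $N_\theta=N^0_\theta+\lambda D$ and $R_j+\lambda D$ follow $\hat U$.

*Item 1.* We have the identity of utility functions
$$H_j+\lambda\Big(1+\sum_\theta\theta_j\Big)D=\sum_\theta\theta_jN_\theta+(R_j+\lambda D).$$
In any information structure, an equilibrium of $\hat U$ is an equilibrium of $H_j$, $D$, $N_\theta$ and $R_j+\lambda D$, by (6). So the values of these games satisfy the same identity. Taking classes gives $[G_j]=[H_j]=\sum_\theta\theta_j[N_\theta]$.

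*Item 2.* Given $\theta\in\Theta$, choose an edge $e=(a,a')\in E_i(\sigma)$ with label $\theta$, and a point $p\in\sigma$. In $\Omega_i(p)$, choose $\rho$ interior to $C_a$ and $\rho'$ interior to $C_{a'}$, with their midpoint on the wall. Let $\bar\pi$ be $\pi^*$ together with two new types of DM $i$, with weights $\delta\rho$ and $\delta\rho'$. Let $\pi$ be obtained by merging them. Then $x_\theta=(\bar\pi,\pi)$ is a strategic signal.

For small $\delta$, Proposition 12(2) gives an equilibrium of $U$ in each structure. In both, the old types obey. The new types play $a$ and $a'$ in $\bar\pi$, and the merged type plays $a$ in $\pi$.

Let the new and merged types report $\sigma$. Each old type plays a best reply, so it can report a chamber that is compatible with its action and whose closure contains its weights on $K$. These weights are the same in both structures, so it can make the same report in both. We obtain equilibria of $\hat U$, hence of every $N_{\theta'}$. By (R1),
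$$\mathrm{VoI}_{N_{\theta'}}(x_\theta)=\mathbf 1[\theta'=\theta]\;\delta\,\varepsilon_i\langle\Delta_eU,\rho'\rangle,$$
and $\varepsilon_i\langle\Delta_eU,\rho'\rangle>0$.

*Item 3.* Fix $j$ and a DM $i$. For each $\theta$ with $\theta_j>0$ that labels an active edge of $i$, choose one such edge $e$. By (7) and (9), the resulting forms $\Delta_eH_j$ are linearly independent. They are differences of forms $H_j(a)$. By Proposition 12(4), their number is therefore at most the number of actions of $i$ in $G_j$, minus one. Each $\theta\in\Theta$ labels active edges of at least two DMs, which gives the bound $b(G_j)$. ∎

### B.6 Proof of Theorem 4

*Item 1.* Let $\mathcal F$ be the set of classes of games $H$ such that $[G]=t[H]+[T]$ for some $t>0$ and some game $T$. Apply Proposition 10 to $G_1=G$ and to any games $G_2,\dots,G_q$ with classes in $\mathcal F$.

If $\theta_1=0$ for some $\theta\in\Theta$, then $\mathrm{VoI}_G(x_\theta)=0$. This forces $\mathrm{VoI}_{G_j}(x_\theta)=0$, hence $\theta_j=0$, for every $j$. That is impossible, since $\sum_j\theta_j=1$. So $\theta_1>0$ for all $\theta\in\Theta$. It follows that $[N_\theta]\in\mathcal F$ and $|\Theta|\le b(G)$.

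Thus the linear span of $\mathcal F$ has dimension at most $b(G)$. We may therefore choose $G_2,\dots,G_q$ whose classes generate it. By Proposition 10(1)–(2), the classes $[N_\theta]$ are then a basis of this span, and
$$[H]=\sum_\theta\frac{\mathrm{VoI}_H(x_\theta)}{\mathrm{VoI}_{N_\theta}(x_\theta)}\,[N_\theta]\qquad\text{for all }[H]\in\mathcal F .$$
These coordinates are nonnegative. If $[N_\theta]=[H]+[H']$, both terms belong to $\mathcal F$, so their coordinates other than $\theta$ vanish. Hence the $N_\theta$ are pairwise distinct primes, and $[G]=\sum_\theta\theta_1[N_\theta]$ gives (3).

*Item 2.* Apply Proposition 10 to $P_1,\dots,P_r$. As $P_j$ is prime, each term of $[P_j]=\sum_\theta\theta_j[N_\theta]$ is a multiple of $[P_j]$. The $[N_\theta]$ are linearly independent, so exactly one $\theta=\theta^{(j)}$ has $\theta_j>0$. Distinct primes give different elements $\theta^{(j)}$. The signals $x_j=x_{\theta^{(j)}}$ have the required property.

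*Item 3.* Take a factorization (3) and a prime $P$. After rescaling a factor, or appending $P$ with coefficient $0$, we may suppose that $P=P_j$. For every strategic signal $x$,
$$\mathrm{VoI}_G(x)=\sum_lm_l\,\mathrm{VoI}_{P_l}(x)\ge m_j\,\mathrm{VoI}_{P_j}(x).$$
Equality holds at the signal $x_j$ of Item 2. Hence $m_P(G)=m_j$. ∎
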